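# Fourth-root asymptotics for B-spline warping functions estimated from noisy functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

A warping function is often estimated by composing a noisy curve with a candidate warp and comparing the result with a template on the observation grid. The data must then be interpolated, and we ask what this does to the estimator. We consider a known smooth template, a B-spline warping model, an equidistant grid of mesh $1/T$, and Gaussian noise whose standard deviation $\sigma$ is proportional to $T^{-\alpha}$, $0\le\alpha<3/4$. Interpolation uses the nearest neighbour or a Lipschitz kernel covering a fixed number of grid points.

If the warping parameter is a random effect with a density, the error is at least of order $\sigma(T\log T)^{-1/4}$, whatever deterministic penalty is added. If the variance of the interpolated noise is subtracted from the criterion, which changes nothing for the nearest neighbour, this order is attained up to a factor $\sqrt{\log T}$ on compact parameter sets. Under an explicit nesting condition it is the exact rate of this estimator, and the limit is normal. Barring ties, the condition holds whenever there are at most three interior knots. The limit comes from extreme values. Because B-splines have local support, its covariance need not be proportional to the inverse Hessian.

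**Keywords:** Aliasing; B-spline; Curve registration; Extreme values; Nonstandard rate; Warping function.

## 1 Introduction

Functional data commonly vary in phase as well as in amplitude. A classical way to estimate the phase of a curve $Y$ is to choose a warping function $w$ that brings $Y\circ w$ close to a template, see Ramsay and Li (1998). Claeskens, Devijver and Gijbels (2021), henceforth CDG, build this step into a nonlinear mixed effects model based on B-splines. Given the amplitude curve $\mu+U_i$, their equation (10) estimates the warping parameter by minimizing
$$\sum_j\big[Y_i\{w(t_j;\theta)\}-\mu(t_j)-U_i(t_j)\big]^2(t_{j+1}-t_j). \tag{1}$$
Their Theorem 3 asserts asymptotic normality at the root-$T$ rate, by appeal to Jennrich (1969). Jennrich's theory covers the criterion in which the template is warped and the data stay in place. In (1) the data move, and they are needed at times where they were not recorded. CDG do not specify how these values are obtained. What is the limiting distribution of the minimizer when they are interpolated?

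Suppose that the nearest observation is used. Each warp then skips some observations and counts others twice, and a change of order $1/T$ in $\theta$ alters the selection. The minimizer can therefore search among very many selections for one with small squared errors. The gain is roughly $\sigma^2T^{-1/2}$ and the cost is the squared error in $\theta$, which suggests a fourth-root rate.

Interpolation artifacts are well documented in image registration. Rohde et al. (2009) trace a bias to the nonconstant variance of interpolated noise, and Thévenaz et al. (2008) construct interpolants of constant variance. Aganj et al. (2013) study resampling artifacts for rigid motions and recommend integrals instead of sums. For shifts between two noisy images, Clement et al. (2018) find an error that is quadratic in the noise level. The effect studied here persists with a noise-free template and after the bias has been removed. We know of no earlier rate or limit theorem for it.

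The probabilistic mechanism has precedents. The normal law for the maximizer of a short-range Gaussian field minus a flat parabola underlies Kida's (1979) law in Burgers turbulence, see also Molchanov et al. (1995). Our field is in general neither stationary nor short-range, since two distant B-spline warps can agree on a whole knot interval. It resembles the nonhierarchical random energy model of Bolthausen and Kistler (2006, 2009). From them we borrow the chain of sets in Section 2.3 and the idea that an irreducibility condition forces a tree structure. The recursion in Appendix B.6 is that of Ruelle's (1987) cascades.

We prove two results. Theorem 1 shows that the exponent is $1/4$ for the variance-corrected criterion, and that for a random warping parameter no deterministic correction improves it. Theorem 2 gives the exact rate and the limit under a nesting condition on the knot intervals.

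Section 2 introduces the model and the quantities that enter the limit. Section 3 contains the two theorems, and Section 4 discusses their scope. The proofs are in the Appendices.

## 2 The model and its aliasing variances

### 2.1 A functional model with warping function

We consider one individual and omit its index. Let $K\ge0$ simple interior knots divide $[0,1]$ into intervals $I_1,\dots,I_{K+1}$. Fix a degree $p\ge1$ and put $r=K+p$. Among the B-splines $B_1,\dots,B_{r+1}$, those active on $I_l$ are $B_l,\dots,B_{l+p}$. The centered B-splines sum to zero, so we keep $r$ of them, $\bar B=(B_\nu-\int_0^1B_\nu)_{\nu\le r}$. As in CDG, the warp $w_\theta$ is the inverse of
$$v_\theta(s)=\frac{\int_0^s\exp(\theta^\top\bar B)}{\int_0^1\exp(\theta^\top\bar B)},\qquad\theta\in\mathbb R^r .$$
We condition on the amplitude curve $m=\mu+U$ and observe
$$Y_k=m\{v_{\theta_*}(t_k)\}+\sigma\xi_k,\qquad t_k=k/T,\quad k=0,\dots,T,$$
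where the $\xi_k$ are independent standard normal variables. As in Section 3.1 of CDG, $m$ and $\sigma$ are known.

**Assumption A.** *The derivative $m'$ is Lipschitz, and $m$ is not constant on any interval.*

**Assumption B.** *We have $\sigma=\sigma_0T^{-\alpha}$ with $\sigma_0>0$ and $0\le\alpha<3/4$.*

**Assumption C.** *The parameter $\theta_*$ is interior to a compact cube $\Theta$, and $\theta_*^\top\bar B$ is not constant on any $I_l$.*

The last requirement excludes finitely many proper subspaces. We write $v=v_{\theta_*}$ and $\dot v=\nabla_\theta v_\theta|_{\theta=\theta_*}$, and primes denote time derivatives. Half the Hessian of the population criterion is
$$a=\int_0^1m'\{v(s)\}^2\,\dot v(s)\dot v(s)^\top v'(s)\,ds .$$

### 2.2 Interpolation

Let $\phi$ be either $1_{[-1/2,1/2)}$, the nearest neighbour kernel, or a compactly supported Lipschitz function with $\sum_k\phi(x-k)=1$. Linear interpolation corresponds to $\phi(x)=(1-|x|)_+$. Set $Y_k=Y_0$ for $k<0$ and $Y_k=Y_T$ for $k>T$, and define
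$$\tilde Y(s)=\sum_{k\in\mathbb Z}Y_k\,\phi(Ts-k).$$

Put $f_0=\sqrt2\,\phi^2$ and $f_b(x)=2\phi(x)\phi(x-b)$ for integers $b\ge1$. Only finitely many of these are nonzero. With $\mathbf e(x)=e^{2\pi ix}$ and $\hat f(y)=\int f(x)\mathbf e(-xy)\,dx$, let
$$S_n(s)=v'(s)^2\sum_{b\ge0}\big|\hat f_b\{nv'(s)\}\big|^2,\qquad\tau_l^2=\sum_{n\ne0}\int_{I_l}S_n(s)\,ds .$$
We call $\tau_l^2$ the *aliasing variance* of $I_l$. It is finite because $f_b$ has bounded variation. It is positive because $\hat f_0$ is a nonzero entire function and $v'$ is not constant on $I_l$. For the nearest neighbour kernel, summing the series gives $\tau_l^2=2\int_{I_l}\langle v'\rangle(1-\langle v'\rangle)$, where $\langle\cdot\rangle$ is the fractional part.

### 2.3 Nesting of the knot intervals

For $J\subset\{1,\dots,K+1\}$, let $I_J=\bigcup_{l\in J}I_l$ and $\tau^2(J)=\sum_{l\in J}\tau_l^2$. Let $N(J)$ be the number of B-splines active on $I_J$, and put $\operatorname{rk}(J)=\min\{r,N(J)\}$.

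**Assumption D.** *There are sets $\emptyset=J_0\subsetneq J_1\subsetneq\dots\subsetneq J_M=\{1,\dots,K+1\}$ and numbers $0<s_1<\dots<s_M$ with the following property. If $\pi_l=s_i\tau_l^2$ for $l\in D_i=J_i\setminus J_{i-1}$, then*
$$\pi(J):=\sum_{l\in J}\pi_l\le\operatorname{rk}(J)\quad\text{for all }J,$$
*with equality exactly for $J=J_0,\dots,J_M$.*

Writing $d_i=\operatorname{rk}(J_i)-\operatorname{rk}(J_{i-1})$, we then have $s_i=d_i/\tau^2(D_i)$. The case $M=1$ says that every nonempty proper set of intervals has a smaller share of the aliasing variance than of the degrees of freedom. In general one looks for the chain by the recursion
$$J_i=\operatorname*{argmin}_{J\supsetneq J_{i-1}}\frac{\operatorname{rk}(J)-\operatorname{rk}(J_{i-1})}{\tau^2(J\setminus J_{i-1})}. \tag{2}$$

**Lemma 1.** *Let Assumption C hold.*

*(a) The linear map $x\mapsto(x^\top\dot v')|_{I_J}$ has rank $\operatorname{rk}(J)$.*

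*(b) Under Assumption D, every $I_{J_i}$, $i\ge1$, is an interval.*

*(c) If $K\le3$ and the minimizer in (2) is unique at every step, then Assumption D holds.*

For $K\le1$, Assumption D always holds, with $M=1$. CDG use $K=3$ in their simulations and in their data analysis.

## 3 Estimation procedure and asymptotic properties

### 3.1 The estimators

Write $\phi_{jk}(\theta)=\phi\{Tw_\theta(t_j)-k\}$ and define
$$Q(\theta)=\frac1T\sum_{j=0}^{T-1}\big[\tilde Y\{w_\theta(t_j)\}-m(t_j)\big]^2-\sigma^2\mathcal V(\theta),\qquad\mathcal V(\theta)=\frac1T\sum_{j=0}^{T-1}\sum_k\phi_{jk}(\theta)^2 .$$
The last term removes the variance of the interpolated noise, apart from boundary terms. For the nearest neighbour kernel $\mathcal V\equiv1$, so $Q$ is criterion (1) up to a constant. Put
$$\rho=\sigma(T\log T)^{-1/4}.$$

Let $\hat\theta$ be any measurable point of $\Theta$ that minimizes $Q$ to within $\rho^2/T$. For bounded deterministic functions $\Pi_T$, define $\hat\theta^\Pi$ in the same way from $Q+\Pi_T$. The choice $\Pi_T=\sigma^2\mathcal V$ gives the uncorrected criterion (1) for every kernel.

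### 3.2 The rate of convergence

**Theorem 1.** *Let Assumptions A and B hold.*

*(a) For every $\theta_*$ satisfying Assumption C, $|\hat\theta-\theta_*|=O_P(\rho\sqrt{\log T})$.*

*(b) Let $\theta_*$ be random, independent of the noise, with a fixed Lebesgue density. For every sequence $\Pi_T$ not depending on $\theta_*$ or on the noise,*
$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ P\big(|\hat\theta^\Pi-\theta_*|\le\delta\rho\big)=0 .$$
*Part (b) also holds when $\Theta$ is replaced by $\mathbb R^r$.*

Part (b) applies to the Gaussian random effects of CDG. With any of our kernels, the minimizer of (1) can therefore be root-$T$ consistent at fixed $\sigma$ only on a null set of values $\theta_*$. Confidence regions of radius $O_P(\sigma T^{-1/2})$ around it have unconditional coverage tending to zero.

### 3.3 Asymptotic normality of $\hat\theta$

Let $E_i=\{x\in\mathbb R^r:x^\top\dot v'=0\text{ on }I_{J_i}\}$. Let $P_i$ be the projection with kernel $E_i$ that is orthogonal for the inner product $x^\top ay$. Thus $P_0=0$ and $P_M$ is the identity.

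**Theorem 2.** *Under Assumptions A to D, for fixed $\theta_*$,*
$$\frac{(T\log T)^{1/4}}{\sigma}(\hat\theta-\theta_*)\ \xrightarrow{d}\ \mathcal N_r\Big(0,\ \frac1{\sqrt{2(3-4\alpha)}}\sum_{i=1}^M\frac{P_i-P_{i-1}}{\sqrt{s_i}}\,a^{-1}\Big).$$

For $M=1$ and fixed noise, the covariance is $\tau a^{-1}/\sqrt{6r}$, where $\tau^2=\sum_l\tau_l^2$. For $M\ge2$ it is not a multiple of $a^{-1}$, and the largest factor belongs to the degrees of freedom that act on $I_{J_1}$. Both cases occur.

**Example 1.** Take linear interpolation. The periodizations of $f_0$ and $f_1$ are $\sqrt2\{1-2x(1-x)\}$ and $2x(1-x)$ on $[0,1]$. Their variances sum to $1/15$. By Parseval's identity, $\tau_l^2\to|I_l|/15$ as $\theta_*\to0$. The following therefore hold for all sufficiently small $\theta_*$ satisfying Assumption C.

- For equidistant knots and any $K$ and $p$, Assumption D holds with $M=1$. Indeed, $r|J|/(K+1)<\min(r,|J|+p)\le\operatorname{rk}(J)$ for nonempty proper $J$.
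- For $p=3$ and the knots $\{0.2,0.5,0.7\}$ used by CDG, it also holds with $M=1$.
- For $p=3$ and knots $\{0.7,0.8,0.9\}$, it holds with $M=2$ and $J_1=\{1\}$. Here $(d_1,d_2)=(4,2)$ and $(s_1,s_2)\to(600/7,100)$.

## 4 Conclusion and further discussion

Warping the data and warping the template lead to different rates, even when the template is known. Letting the noise vanish as in Assumption B does not close the gap. The simplest remedy is to compare $Y_k$ with $m\{v_\theta(t_k)\}$, which is the setting of Jennrich (1969).

The effect grows slowly. For $M=1$ and $\alpha=0$, the approximate covariance given by Theorem 2 is $\tau\{T/(6r\log T)\}^{1/2}$ times $\sigma^2a^{-1}/T$. With $\tau^2=1/15$ and $r=6$, this factor is about $0.24$ at $T=150$ and passes one near $T=4500$. The results thus matter most for densely sampled curves.

Several cases remain open. For the uncorrected criterion with nonconstant $\mathcal V$ we prove only the lower bound. Without Assumption D we determine the rate only up to $\sqrt{\log T}$ and make no claim about the limit. Finally, we treat global minimization with known amplitude, and not the full iterative algorithm of CDG.

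## A Proof of results in Section 2

### A.1 Proof of Lemma 1

(a) The function $x^\top\dot v'/v'=x^\top\bar B-\int x^\top\bar B\,v'$ runs bijectively through the splines $g$ with $\int gv'=0$. The active B-splines are linearly independent on $I_J$. If some B-spline is inactive, it can be used to meet the constraint, and the rank is $N(J)\le r$. Otherwise the restriction is injective, and the rank is $r$.

(b) Suppose that $i<M$ and that $l\notin J_i$ splits $J_i$ into nonempty left and right parts $J'$ and $J''$. We have $\operatorname{rk}(J_i)<r$ and $\operatorname{rk}(J_i\cup\{l\})\ge\pi(J_i\cup\{l\})>\operatorname{rk}(J_i)$. So some $B_\nu$ is active on $I_l$ but not on $I_{J_i}$. The indices active on $I_{J'}$ lie below $\nu$, and those active on $I_{J''}$ lie above it. Hence $\operatorname{rk}(J_i)=\operatorname{rk}(J')+\operatorname{rk}(J'')$, and both parts give equality in Assumption D. But two disjoint nonempty sets cannot belong to one chain.

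(c) Let $s_i$ be the minimum in (2). Uniqueness gives $0<s_1<s_2<\cdots$. By (a), $\operatorname{rk}$ is submodular, so
$$\operatorname{rk}(J\cap J_i)-\operatorname{rk}(J\cap J_{i-1})\ge\operatorname{rk}\{(J\cap J_i)\cup J_{i-1}\}-\operatorname{rk}(J_{i-1})\ge s_i\tau^2(J\cap D_i).$$
Summing over $i$ gives $\operatorname{rk}(J)\ge\pi(J)$.

In case of equality, uniqueness forces $J$ to be a union of sets $D_i$. If $J$ is not in the chain, there are $j<i$ with $J\cap J_i=J_{j-1}\cup D_i$, and equality requires
$$\operatorname{rk}(J_{j-1}\cup D_i)-\operatorname{rk}(J_{j-1})=d_i .$$
If $i=M$, the left side is at least $d_M+1$, because $d_M+1$ B-splines are inactive on $I_{J_{M-1}}$ and $r-\operatorname{rk}(J_{j-1})>d_M$. If $i<M$, then $|J_i|+p\le N(J_i)<r\le p+3$. This forces $j=1$, $i=2$ and $d_2=1$, whereas the left side is $p+1$. Both cases are contradictory. □

## B Proof of results in Section 3

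The positive constants $c,C$ do not depend on $T$. The tools (T1) to (T5) are stated in Appendix C. Put
$$\lambda=\sqrt{\log T},\qquad L=T\rho,\qquad R=\lceil e^\lambda\rceil,\qquad q(x)=x^\top ax .$$
Then $\log L\sim(3/4-\alpha)\log T$ and $\sigma^2T^{-1/2}=\rho^2\lambda$. The integer $R$ is $T^{o(1)}$ and eventually exceeds every power of $\log T$.

We write $\theta=\theta_*+u/T$ and $\theta'=\theta_*+u'/T$ for $u,u'$ in the window $W=[-L\log T,L\log T]^r$. There $|\theta-\theta_*|\le T^{-1/5}$ for large $T$. The lattice $\mathcal L=W\cap R^{-1}\mathbb Z^r$ has $L^{r+o(1)}$ points, and $[u]$ is a point of it nearest to $u$.

On $\Theta$, the derivatives $w_\theta'$ are bounded above and away from zero. Each row and column of $(\phi_{jk})$ therefore has $O(1)$ nonzero entries. The padded values enter only for $j$ within a fixed distance of $0$ or $T$. These terms contribute $O_P(\sigma^2/T+T^{-3})=o_P(\rho^2)$ to $Q$, uniformly in $\theta$, and we omit them from all sums over $j$.

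Extend $(\xi_k)$ to an independent sequence on $\mathbb Z$. The variables $\eta_{k0}=(\xi_k^2-1)/\sqrt2$ and $\eta_{kb}=\xi_k\xi_{k+b}$, $b\ge1$, are orthonormal. The part of $Q$ that is quadratic in the noise, including $-\sigma^2\mathcal V$, equals $\rho^2\lambda Z(\theta)$, where
$$Z(\theta)=T^{-1/2}\sum_{k,b}A_{kb}(\theta)\eta_{kb},\qquad A_{kb}(\theta)=\sum_jf_b\{Tw_\theta(t_j)-k\}.$$
Define
$$X_l(u)=-T^{-1/2}\sum_{k:\,t_k\in I_l}\sum_b\{A_{kb}(\theta)-v'(t_k)\hat f_b(0)\}\eta_{kb},\qquad X=\sum_lX_l .$$
Then $Z(\theta)+X(u)$ does not depend on $u$.

### B.1 The covariance of the noise field

Let $C_l(u,u')=\operatorname{Cov}\{X_l(u),X_l(u')\}$ and $\delta_l(u,u')=T\sup_{I_l}|\log v_\theta'-\log v_{\theta'}'|$.

**Lemma 2.** *Uniformly in $u,u'\in W$,*
$$C_l(u,u')=\sum_{n\ne0}\int_{I_l}S_n\cos\{2\pi nT(v_\theta-v_{\theta'})\}\,ds+O(T^{-c}), \tag{3}$$
$$|C_l(u,u')|\le C\{1+\delta_l(u,u')\}^{-c}. \tag{4}$$

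*Proof.* Put $c_0=1/(8p)$ and $n_0=\lfloor T^{c_0/4}\rfloor$.

*Step 1: exponential sums.* Let $\psi=nv_\theta+n'v_{\theta'}$ with $|n|,|n'|\le n_0$ and $n+n'\ne0$. We claim that for every interval $I\subset I_l$,
$$\Big|T^{-1}\sum_{t_k\in I}\mathbf e\{T\psi(t_k)\}\Big|\le CT^{-c_0}. \tag{5}$$
We have $\psi''=(n+n')v''+O(T^{-1/6})$, and $v''/v'$ is a nonzero polynomial on $I_l$. By (T3), the set where this polynomial is at most $T^{-1/8}$ in modulus consists of $O(1)$ intervals of total length $O(T^{-c_0})$. On the remaining intervals, the second derivative of $x\mapsto T\psi(x/T)$ lies in modulus between $cT^{-9/8}$ and $Cn_0/T$. By (T2), they contribute $O(n_0T^{-7/16})$ to (5), which proves the claim.

*Step 2: Fourier approximation.* The function $F_b(x,s)=\sum_{j\in\mathbb Z}f_b\{(j-x)/v'(s)\}$ has period one in $x$. Its Fourier coefficients are $c_{nb}(s)=v'(s)\hat f_b\{-nv'(s)\}$. Since $f_b$ and $xf_b$ have bounded variation, $|c_{nb}|\le C/|n|$ and $|c_{nb}'|\le C$ for $n\ne0$. Thus $S_n\le C/n^2$ and $|S_n'|\le C/|n|$.

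For the $O(1)$ indices $j$ that matter in $A_{kb}$, the mean value theorem gives
$$Tw_\theta(t_j)-k=\{j-Tv_\theta(t_k)\}/v'(t_k)+O(T^{-1/5}).$$
The function $F_b(\cdot,s)$ is uniformly Lipschitz, except for jumps at $\pm v'(s)/2$ modulo one in the nearest neighbour case. The Fejér kernel of order $n_0$ has mass $O(n_0^{-1/2})$ outside $|x|\le n_0^{-1/2}/2$. Hence
$$A_{kb}(\theta)=\sum_{|n|<n_0}\Big(1-\frac{|n|}{n_0}\Big)c_{nb}(t_k)\,\mathbf e\{nTv_\theta(t_k)\}+O(n_0^{-1/2}), \tag{6}$$
unless $k$ is within $O(1)$ of $0$ or $T$, or $Tv_\theta(t_k)\pm v'(t_k)/2$ is within $n_0^{-1/2}$ of an integer.

These exceptional $k$ form a proportion $O(n_0^{-1/2})$. This follows from the Erdős–Turán inequality, (5) and summation by parts, since the factors $\mathbf e(\pm nv'/2)$ have variation $O(n_0)$. Both $A_{kb}$ and the Fejér sum are bounded.

*Step 3: proof of (3).* Insert (6) in $C_l$. The terms $n=0$ cancel against the centering. By (5) and summation by parts, the products with $n+n'\ne0$ contribute $O(n_0^2T^{-c_0})$. The products with $n'=-n$ are Riemann sums of $S_n\mathbf e\{nT(v_\theta-v_{\theta'})\}$, each with error $O(n_0T^{-1/5})$. Removing the Fejér weights and completing the series costs $O(n_0^{-1}\log n_0)$.

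*Step 4: proof of (4).* Let $\delta=\delta_l\ge1$ and $\psi=T(v_\theta-v_{\theta'})$. On $I_l$, the function $P=T(\log v_\theta'-\log v_{\theta'}')$ is a polynomial with supremum norm $\delta$. Moreover $|\psi'|\ge c|P|$ and $|\psi''|\le C\delta$. By (T3), $\{|P|\le\delta^{3/4}\}$ has length $O(\delta^{-1/(4p)})$. On each of the $O(1)$ remaining intervals, integration by parts bounds $\int S_n\mathbf e(n\psi)$ by $Cn^{-2}\delta^{-1/2}$. Sum over $n$. The remainder in (3) is absorbed because $\delta\le CT$. □

Since $\sum n^{-2}\min(1,|n|\epsilon)\le C\sqrt\epsilon$, changing $T(v_\theta-v_{\theta'})$ uniformly by $\epsilon$ changes the series in (3) by $O(\sqrt\epsilon)$. In particular,
$$\operatorname{Var}\{X(u)-X(u')\}\le C|u-u'|^{1/2}+CT^{-c}. \tag{7}$$

### B.2 Expansion of the criterion

**Lemma 3.** *Let Assumptions A to C hold.*

*(a) The matrix $a$ is positive definite, and $|\hat\theta-\theta_*|=O_P(\rho\lambda)$.*

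*(b) Fix $x_0\in\mathbb R^r$ and generate the data with parameter $\theta_*+\rho x_0$. For a random variable $Q_0$ not depending on $x$, uniformly in $|x|_\infty\le\log T$,*
$$\rho^{-2}Q(\theta_*+\rho x)=Q_0+q(x-x_0)-\lambda X([Lx])+o_P(1). \tag{8}$$

*Proof. Step 1: reduction to finitely many points.* Divide $\Theta$ into cubes of side at most $T^{-3}$. For the nearest neighbour kernel, subdivide them according to the matrix $(\phi_{jk})$. This matrix is determined by the inequalities $t_j\ge v_\theta\{(k+1/2)/T\}$. The function $v_\theta(s)$ is analytic in $(\theta,s)$ on each $\Theta\times\overline{I_l}$, so by (T4) only $O(T^C)$ matrices occur. For every kernel we obtain $O(T^C)$ cells, on each of which all $\phi_{jk}$ vary by $O(T^{-2})$. It suffices to bound the noise terms at one point of each cell.

*Step 2: the signal.* Put $g_\theta=m\circ v\circ w_\theta-m$ and $\Delta=\theta-\theta_*$. The noise-free residuals are $g_\theta(t_j)+O(1/T)$, and $g_\theta$ is uniformly Lipschitz. Their root mean square is thus $\|g_\theta\|_2+O(1/T)$. From $v_\theta\circ w_\theta=\mathrm{id}$ we get
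$$g_\theta=-m'\,\Delta^\top(\dot v\circ w_{\theta_*})+O(|\Delta|^2),\qquad\|g_\theta\|_2=q(\Delta)^{1/2}+O(|\Delta|^2).$$
Assumption A and Lemma 1(a) show that $a$ is positive definite.

If $g_\theta=0$, then $v\circ w_\theta$ leaves the strictly increasing function $t\mapsto\int_0^t|m'|$ unchanged. It is then the identity, so $\theta=\theta_*$. By compactness, $\|g_\theta\|_2\ge c|\Delta|$ on $\Theta$.

*Step 3: the noise.* The part of $Q$ that is linear in the noise has standard deviation at most $C\sigma T^{-1/2}(|\Delta|+1/T)$. By (T1), it is $O_P(T^{-1/5})\rho^2(1+|x|)$ uniformly on $\Theta$, where $x=\Delta/\rho$.

The variable $Z(\theta)$ is a centered quadratic form whose matrix is banded, with entries $O(T^{-1/2})$. The Hanson–Wright inequality gives $\sup_\Theta|Z|=O_P(\lambda)$. Therefore
$$\rho^{-2}\{Q(\theta)-Q(\theta_*)\}\ge c|x|^2-O_P(1)(|x|+\lambda^2),$$
which proves (a).

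By (7) and (T1), $\sup_W|X(u)-X([u])|=O_P(R^{-1/4}\log T)$. This proves (b) for $x_0=0$. Moving the true parameter by $\rho x_0$ leaves $Z$ unchanged and changes $a$ by $O(\rho)$, so the same estimates give the general case. □

### B.3 Gaussian approximation

Let $G_l$ be $X_l$ with the $\eta_{kb}$ replaced by independent standard normal variables, and let $G=\sum_lG_l$.

For nonempty $A\subset\mathcal L$ and deterministic numbers $f_u$, consider $\mathcal M(z)=\max_{u\in A}(\lambda z_u+f_u)$ and its smooth version
$$\operatorname{sm}(z)=\lambda^{-4}\log\sum_{u\in A}\exp\{\lambda^4(\lambda z_u+f_u)\}.$$
They differ by $O(1/\log T)$. The sums of the absolute partial derivatives of $\operatorname{sm}$ of orders one, two and three are bounded by a power of $\log T$. This smoothing is standard, see Chernozhukov et al. (2013).

**Lemma 4.** *Let $\mathcal M_1,\mathcal M_2$ be two such maxima, possibly depending on $T$. For a fixed $\chi$ that is bounded together with its derivatives up to order three,*
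$$E\chi\{\mathcal M_1(X),\mathcal M_2(X)\}-E\chi\{\mathcal M_1(G),\mathcal M_2(G)\}\to0 .$$

*Proof.* Replace the maxima by their smooth versions. Split the indices $k$ into blocks of length $\lfloor\sqrt T\rfloor$. Delete the $O(\sqrt T)$ terms for which $k$ and $k+b$ lie in different blocks. By (T1), this changes $X$ and $G$ by $O(T^{-1/4}\log T)$ in expected supremum norm.

Each field is now a sum of $O(\sqrt T)$ independent centered vectors, and the covariances match. By (T1), the supremum norm of each vector has third moment $O(T^{-3/4}\log^3T)$. Replace the vectors one at a time and use Taylor's formula to third order. The total error is at most $T^{-1/4}$ times a power of $\log T$. □

### B.4 Proof of Theorem 1

Part (a) is Lemma 3(a). For (b), let $\mathsf p_T(\theta)$ be the probability that $|\hat\theta^\Pi-\theta|\le\delta\rho$ when the true parameter is $\theta$.

Fix a base point $\theta_\circ$ satisfying Assumption C, and construct $X$ and $G$ at that point. Fix an integer $n$ and a unit vector $x_\circ$. For $j\le n$, let $\mathcal B_j$ be the ball of radius $\delta$ about $x_j=3j\delta x_\circ$. Generate $n$ data sets with parameters $\theta_\circ+\rho x_j$ and with the same noise. Let $\mathcal E_j$ be the event that the $j$th estimator lies in $\theta_\circ+\rho\mathcal B_j$, and put
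$$\mathcal M_j(z)=\sup_{x\in\mathcal B_j}\big\{\lambda z_{[Lx]}-\rho^{-2}\Pi_T(\theta_\circ+\rho x)\big\}.$$
These are maxima of the type in Lemma 4.

By (8), on $\mathcal E_j$ we have $\mathcal M_j(X)\ge\mathcal M_k(X)-Cn^2\delta^2-o_P(1)$ for every $k$. So on $\mathcal E_j\cap\mathcal E_k$ the two maxima differ by at most $Cn^2\delta^2+o_P(1)$.

For lattice points $u,u'$ coming from different balls, $\max_l\delta_l(u,u')\ge c|u-u'|\to\infty$. By Lemma 2, eventually $\operatorname{Var}\{G(u)-G(u')\}\ge\min_l\tau_l^2$. Also $E\max_{\mathcal L}G\le C\lambda$. Lemma 7, applied to $\lambda G$, and Lemma 4 now give
$$\limsup_TP(\mathcal E_j\cap\mathcal E_k)\le Cn^2\delta^2,\qquad j\ne k,$$
with $C$ independent of $n$ and $\delta$. By Bonferroni's inequality,
$$\limsup_T\frac1n\sum_{j=1}^n\mathsf p_T(\theta_\circ+\rho x_j)\le\frac1n+Cn^3\delta^2 .$$

This holds for almost every $\theta_\circ$, with $C$ depending on $\theta_\circ$, since the left side is zero outside $\Theta$. Integrate over $\theta_\circ$ against the density of $\theta_*$. Translation is continuous in $L^1$, so each of the $n$ integrals equals $P(|\hat\theta^\Pi-\theta_*|\le\delta\rho)+o(1)$. Apply the reverse Fatou lemma as $T\to\infty$ and again as $\delta\downarrow0$. The limit in (b) is then at most $1/n$, for every $n$.

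The argument used the criterion only near $\theta_\circ$, so it also covers $\Theta=\mathbb R^r$. □

### B.5 Adapted coordinates and a stationary field

From now on Assumption D holds. By the delta method, Theorem 2 may be proved in any smooth coordinates near $\theta_*$. Lemmas 2 to 4 remain valid in such coordinates. We choose coordinates in groups $\psi_1,\dots,\psi_M$, of sizes $d_1,\dots,d_M$, with the following property.

**(P)** On $I_{J_i}$, the function $v_\theta'$ depends only on $\psi_{\le i}=(\psi_1,\dots,\psi_i)$. The same holds for $v_\theta$, except possibly for an additive term equal to one coordinate from a later group.

Write $\log v_\theta'=\sum_\nu c_\nu B_\nu$. Any $r$ of the $c_\nu$ are local coordinates, the last being fixed by $\int v_\theta'=1$. For $i<M$, let $\psi_i$ contain the coefficients active on $I_{J_i}$ but not on $I_{J_{i-1}}$. Let $\psi_M$ contain all but one of the others.

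By Lemma 1(b), the sets $I_{J_i}$ are intervals. Let $i_0$ be the first index for which $I_{J_i}$ reaches $0$ or $1$. Integrating from that endpoint gives (P) for $i\ge i_0$.

If $i_0>1$, fix $t_\circ\in I_{J_1}$. The value $v_\theta(t_\circ)$ is a function of $\psi_{\le i_0}$. Its gradient in $\psi_{i_0}$ is nonzero: increasing $c_1$ and compensating with $c_{r+1}$ increases it to first order while fixing $\psi_{<i_0}$. We may therefore replace one coordinate of $\psi_{i_0}$ by $v_\theta(t_\circ)$. Integrating from $t_\circ$ then gives (P) for $i<i_0$.

We now let $\theta,u,x,\dot v$ and $a$ refer to these coordinates, so that $E_i=\{x:x_{\le i}=0\}$. Define
$$\Gamma_l(u)=\sum_{n\ne0}\int_{I_l}S_n\cos(2\pi n\,u^\top\dot v)\,ds .$$
If $l\in J_i$ and $|(u-u')_{\le i}|\le CR^2$, then (P) gives $T(v_\theta-v_{\theta'})=(u-u')^\top\dot v+O(R^2T^{-1/5})$ on $I_l$. For such pairs, (3) becomes
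$$C_l(u,u')=\Gamma_l(u-u')+O(T^{-c}). \tag{9}$$

Let the $H_l$ be independent centered stationary Gaussian fields on $R^{-1}\mathbb Z^r$, with covariances
$$C_l^H(u,u')=\Gamma_l(u-u')\prod_{\nu\le\operatorname{rk}(J_i)}\big(1-|u_\nu-u_\nu'|/R^2\big)_+,\qquad l\in D_i ,$$
where $\nu$ indexes scalar coordinates. These are products of covariance functions, so the fields exist. By (P), $H_l$ has period one in every coordinate from the groups after $i$. Put $H=\sum_lH_l$.

### B.6 The maximum of the stationary field

Set
$$\beta=\sqrt{2\log L},\qquad\kappa=\sum_id_is_i^{-1/2},\qquad\gamma_i=\{(3-4\alpha)s_i/2\}^{1/2}.$$
Let $V=q+f$ with $f$ bounded and Lipschitz. Writing $x=(x_1,\dots,x_M)$ in groups, define
$$V_M=V,\qquad V_{i-1}(x_{<i})=-\frac1{\gamma_i}\log\int e^{-\gamma_iV_i(x_{\le i})}\,dx_i . \tag{10}$$
Let $\mathcal G$ denote a standard Gumbel variable.

**Lemma 5.** *There are numbers $z_T\sim\lambda\beta\kappa$, not depending on $f$, such that*
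$$\max_{u\in\mathcal L}\{\lambda H(u)-V(u/L)\}-z_T\xrightarrow{d}-V_0+\mathcal G/\gamma_1 .$$

*Proof. Step 1: reduction to a tree.* Let $\mathcal C=[0,R^3-R^2)^r\cap R^{-1}\mathbb Z^r$, so that $|\mathcal C|=T^{o(1)}$. For $k\in\{0,\dots,R-1\}$, consider the blocks
$$\mathcal C+Lx(n),\qquad Lx(n)=R^3n+kR^2(1,\dots,1),\qquad n\in\mathbb Z^r .$$
A given lattice point is missed by the blocks for at most $r$ values of $k$. We can therefore fix $k$ so that the blocks contain a maximizer with probability at least $1-r/R$.

View $\lambda\sum_{l\in D_i}H_l$ on block $n$ as a random function on $\mathcal C$. By periodicity it depends only on $n_{\le i}$, and we denote it by $H^i_{n_{\le i}}$. All these functions are independent, and their law depends only on $i$. For $h:\mathcal C\to\mathbb R$ and fixed $n_{<i}$, with position $x_{<i}$, put
$$\zeta_i(h,x_{<i})=\sup_{n_i,\dots,n_M}\Big[\max_{\mathcal C}\Big(h+\sum_{j\ge i}H^j_{n_{\le j}}\Big)-V\{x(n)\}\Big].$$

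We shall show that $\zeta_1(0)-z_T$ has the stated limit. This suffices for two reasons. First, $V(\cdot/L)$ varies by $o(1)$ on each block meeting $W$. Second, by a Gaussian union bound, all terms with $|x(n)|>\frac12\log T$ are negative with probability tending to one, whereas $z_T\to\infty$.

*Step 2: the induction hypothesis.* Put $e_i=\lambda\beta\sum_{j\ge i}d_js_j^{-1/2}$ and $\gamma_{M+1}=\infty$. By descending induction we construct convex functions $z_i(h)$, not depending on $f$ or $k$, with three properties that hold uniformly in $h$.

1. $z_i(h)=\max h+e_i+o(\log T)$.
2. $\zeta_i(h,x_{<i})-z_i(h)\xrightarrow{d}-V_{i-1}(x_{<i})+\mathcal G/\gamma_i$, locally uniformly in $x_{<i}$.
3. For each $0<\gamma<\gamma_i$ and large $T$, $P\{\zeta_i(h,x_{<i})-z_i(h)>y\}\le C\exp\{-\gamma(y+c|x_{<i}|^2)\}$ for all $y$ and $x_{<i}$.

They hold for $i=M+1$ with $z_{M+1}(h)=\max h$, because $V(x)\ge c|x|^2-C$. Assume them for $i+1$.

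*Step 3: the tail for one block.* Let $\Xi=z_{i+1}(h+H^i)$ and $N=(L/R^3)^{d_i}$. Each coordinate of $H^i$ has standard deviation $\varsigma=\lambda(d_i/s_i)^{1/2}$. Let $z(h)$ be the $(1-1/N)$-quantile of $\Xi$, and put
$$g(t)=\Phi^{-1}\{P(\Xi\le\max h+e_{i+1}+\varsigma t)\}.$$
By Ehrhard's inequality (T5), $g$ is concave. By the same inequality, the set $\{(h,z):P(\Xi\le z)\ge1-1/N\}$ is convex, so $z(h)$ is convex.

Write $\bar\Phi=1-\Phi$. Property 1, evaluation at a maximizer of $h$, and a union bound give
$$\bar\Phi\{t+o(\lambda)\}\le\bar\Phi\{g(t)\}\le|\mathcal C|\,\bar\Phi\{t-o(\lambda)\},$$
uniformly in $h$ and $t$. Hence $g(\lambda y)/\lambda\to y$ for every $y>0$. By concavity, the slopes of $g$ tend to one uniformly on each interval $[c\lambda,C\lambda]$. For fixed $T$ we have $g(t)/t\to1$ as $t\to\infty$, so all slopes are at least one.

Let $t_T$ solve $g(t_T)=g_T:=\bar\Phi^{-1}(1/N)$. Then $t_T\sim g_T\sim\beta\sqrt{d_i}$ and $g_T/\varsigma\to\gamma_i$. In particular $z(h)$ has property 1. For the measure $\nu_T=NP\{\Xi-z(h)\in\cdot\}$, any $0<\gamma^-<\gamma_i<\gamma^+$ and large $T$, we have
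$$\nu_T(y,\infty)\to e^{-\gamma_iy},\qquad\nu_T(y,\infty)\le\max(e^{-\gamma^-y},e^{-\gamma^+y})\quad\text{for all }y. \tag{11}$$
Indeed, $\nu_T(y,\infty)=\bar\Phi\{g(t_T+y/\varsigma)\}/\bar\Phi(g_T)$. The normal hazard rate is increasing and is asymptotic to $g_T$ at $g_T$. With the slope bounds, this proves (11) for $y\ge-3\varsigma t_T/4$. For smaller $y$ the bound exceeds the total mass $N$.

*Step 4: the maximum over the blocks.* The variable $\zeta_i$ is the supremum over $n_i$ of the independent variables $\zeta_{i+1}(h+H^i_{n_{\le i}},x_{\le i})$. Let $\mathsf p(x_{\le i})$ be the probability that the variable at $x_{\le i}$ exceeds $z(h)+y$. Choose $\gamma^+<\tilde\gamma<\gamma_{i+1}$ and put $y'=y+c|x_{\le i}|^2$. Condition on $H^i$ and use property 3 and (11). For $y'\ge0$ this gives
$$N\mathsf p(x_{\le i})\le C\int_0^\infty e^{-\tilde\gamma t}\,\nu_T(y'-t,\infty)\,dt\le Ce^{-\gamma^-y'}. \tag{12}$$
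The same bounds make large values of $|\Xi-z(h)|$ negligible. Property 2 and (11) then give, locally uniformly in $x_{\le i}$,
$$N\mathsf p(x_{\le i})\to\int P\{-V_i+\mathcal G/\gamma_{i+1}>y-t\}\,\gamma_ie^{-\gamma_it}\,dt=k_i\,e^{-\gamma_i\{y+V_i(x_{\le i})\}} .$$
Here $k_i=E\exp(\gamma_i\mathcal G/\gamma_{i+1})$ is finite because $\gamma_i<\gamma_{i+1}$.

The positions $x_i$ form a grid with cell volume $1/N$. By (10) and (12), $\sum_{n_i}\mathsf p\to k_i\exp\{-\gamma_i(y+V_{i-1})\}$ and $\max_{n_i}\mathsf p\to0$. Independence gives property 2 for $z_i(h)=z(h)+\gamma_i^{-1}\log k_i$. Summing (12) gives property 3, which is trivial when $y+c|x_{<i}|^2<0$. This completes the induction, and we take $z_T=z_1(0)$. □

### B.7 Comparison of the two Gaussian fields

**Lemma 6.** *Lemma 5 remains true with $G$, or with $X$, in place of $H$.*

*Proof.* By Lemma 4 it suffices to treat $G$. Call $J=\{l:\delta_l(u,u')\le R\}$ the *type* of a pair $u,u'\in\mathcal L$. The pair is *regular* if its type is one of $J_0,\dots,J_M$.

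*Step 1: covariances and counting.* If $l\notin J$, then $|C_l|\le CR^{-c}$ by (4). The same bound holds for $C_l^H$, since either it vanishes or (9) applies.

By Lemma 1(a), the map $\theta\mapsto\log v_\theta'|_{I_J}$ has rank $\operatorname{rk}(J)$ at $\theta_*$. Complete $\operatorname{rk}(J)$ of its coordinates to a local diffeomorphism. For a pair of type $J$, these coordinates differ by $O(R/T)$. Hence there are at most $L^{2r-\operatorname{rk}(J)+o(1)}$ pairs of type $J$.

If $J=J_i$, the same rank statement and (P) give $|(u-u')_{\le i}|\le CR$. Then (9) yields $C_l-C_l^H=O(1/R)$ for $l\in J_i$. The covariances of $G$ and $H$ thus differ by $O(R^{-c})$ on all regular pairs.

*Step 2: pairs of high points are regular.* Take the $G_l$ independent of the $H_l$. Let $G_l^t=\sqrt t\,G_l+\sqrt{1-t}\,H_l$, $G^t=\sum_lG_l^t$ and $y_l(u)=G_l^t(u)/\beta$. Fix $\epsilon>0$. With probability $1-O(T^{-c})$, uniformly in $t\in[0,1]$, we have
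$$\sum_{l\in J_i}\frac{y_l(u)^2}{\tau_l^2}\le\operatorname{rk}(J_i)+\epsilon\quad\text{for all }i\text{ and }u, \tag{13}$$
$$\sum_l\frac{y_l(u)^2}{\tau_l^2}+\sum_{l\notin J}\frac{y_l(u')^2}{\tau_l^2}\le2r-\operatorname{rk}(J)+\epsilon\quad\text{for all }J\text{ and all pairs of type }J. \tag{14}$$

To see this, note that each left side, multiplied by $\beta^2$, is the squared norm of a Gaussian vector whose covariance tends uniformly to the identity. The left side therefore exceeds a fixed $y>0$ with probability at most $L^{-y+o(1)}$. A union bound gives (14).

For (13), group the lattice points by $u_{\le i}$ and by the fractional parts of the other coordinates. There are $L^{\operatorname{rk}(J_i)+o(1)}$ groups. Within a group, for $l\in J_i$, the increments of $G_l^t$ have variance $O(T^{-c})$ by (9). All of them are at most one in modulus with probability $1-O(1/T)$. So a union bound over one point per group suffices.

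Call $u$ *high* if $\sum_ly_l(u)\ge\kappa-\epsilon$. Put $h_l=\sqrt{s_i}$ for $l\in D_i$, so that $\sum_lh_l\tau_l^2=\kappa$. The weights $1/h_l$ decrease along the chain. Summation by parts in (13) gives $\sum_ly_l^2/(h_l\tau_l^2)\le\kappa+C\epsilon$. At a high point, therefore,
$$\sum_l\frac{(y_l-h_l\tau_l^2)^2}{h_l\tau_l^2}=\sum_l\frac{y_l^2}{h_l\tau_l^2}-2\sum_ly_l+\kappa\le C\epsilon .$$
It follows that $y_l^2/\tau_l^2=\pi_l+O(\sqrt\epsilon)$. For a pair of high points of type $J$, (14) now gives $\operatorname{rk}(J)\le\pi(J)+O(\sqrt\epsilon)$. If $\epsilon$ is small enough, Assumption D forces the pair to be regular.

*Step 3: interpolation.* Let $\chi$ be smooth with compact support. Put $\Psi(z)=\chi\{\operatorname{sm}(z)-z_T\}$, with $A=\mathcal L$ and $f_u=-V(u/L)$. Gaussian integration by parts gives
$$E\Psi(G)-E\Psi(H)=\frac12\int_0^1\sum_{u,u'}\sum_l(C_l-C_l^H)(u,u')\,E\,\partial_u\partial_{u'}\Psi(G^t)\,dt .$$
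By Step 1, the regular pairs contribute at most $R^{-c}$ times a power of $\log T$.

Every other pair has $u\ne u'$. Its derivative is bounded by a power of $\log T$ times
$$\omega_u\omega_{u'}\,1\{\operatorname{sm}\ge z_T-C\},\qquad\omega_u=\exp[\lambda^4\{\lambda G^t(u)+f_u-\operatorname{sm}\}],$$
where $\operatorname{sm}$ is evaluated at $G^t$ and $\sum_u\omega_u=1$. Recall that $z_T\sim\lambda\beta\kappa$ and $f_u\le C$. When the indicator equals one, every point that is not high has $\omega_u\le e^{-\lambda^4}=T^{-\log T}$. By Step 2, the remaining pairs contribute at most $T^{-c}$ times a power of $\log T$. The difference thus tends to zero. □

### B.8 Proof of Theorem 2

Let $\hat x=(\hat\theta-\theta_*)/\rho$, and let $f$ be bounded and Lipschitz. For $\epsilon\ge0$ put
$$\zeta(\epsilon)=\max_{u\in\mathcal L}\{\lambda X(u)-q(u/L)+\epsilon f(u/L)\}-z_T .$$
Let $V_0(\epsilon)$ be given by (10) with $V=q-\epsilon f$. By Lemma 3, $[L\hat x]$ attains $\zeta(0)$ up to $o_P(1)$. Hence
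$$\zeta(\epsilon)-\zeta(0)\ge\epsilon f(\hat x)-o_P(1).$$

The left side is bounded. By Lemma 6, the pair $(\zeta(\epsilon),\zeta(0))$ is tight. Every subsequential limit has integrable marginals whose means differ by $V_0(0)-V_0(\epsilon)$. It follows that
$$\limsup_TEf(\hat x)\le\{V_0(0)-V_0(\epsilon)\}/\epsilon .$$

Write $q=\sum_iq_i$ with $q_i(x)=q\{(P_i-P_{i-1})x\}$. Since $E_i=\{x_{\le i}=0\}$, the function $q_i$ is a positive definite quadratic form evaluated at $x_i$ minus a linear function of $x_{<i}$. At $\epsilon=0$, recursion (10) therefore gives $V_i=\sum_{j\le i}q_j$ up to a constant. Differentiating (10) successively shows that $-V_0'(0)=\int f\varphi$, where $\varphi$ is the probability density proportional to $\exp(-\sum_i\gamma_iq_i)$.

Let $\epsilon\downarrow0$, and repeat the argument with $-f$. We obtain $Ef(\hat x)\to\int f\varphi$. The density $\varphi$ is centered normal with covariance $\sum_i(2\gamma_i)^{-1}(P_i-P_{i-1})a^{-1}$, and $2\gamma_i=\{2(3-4\alpha)s_i\}^{1/2}$. □

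## C Additional results and tools

**(T1) Gaussian polynomials.** A polynomial $U$ of degree at most two in Gaussian variables satisfies $\|U\|_k\le(k-1)\|U\|_2$ for $k\ge2$ (Janson, 1997, Chapter 5). For $O(T^C)$ such polynomials, the choice $k=\log T$ gives $\|\max_i|U_i|\|_3\le C'\log T\,\max_i\|U_i\|_2$. For a standard normal vector $\xi$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$P(|\xi^\top A\xi-\operatorname{tr}A|>t)\le2\exp\{-c\min(t^2/\|A\|_{\rm HS}^2,\ t/\|A\|_{\rm op})\}.$$

**(T2) Exponential sums.** Suppose that $F$ is twice continuously differentiable with $\epsilon\le|F''|\le A\epsilon$, $\epsilon\le1$, on an interval of length at most $T$. Then the sum of $\mathbf e\{F(k)\}$ over its integers is $O(AT\epsilon^{1/2}+\epsilon^{-1/2})$ (Graham and Kolesnik, 1991, Theorem 2.2). The Erdős–Turán inequality (Kuipers and Niederreiter, 1974) bounds the discrepancy of $x_1,\dots,x_T$ modulo one by
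$$\frac C{n_0}+C\sum_{n\le n_0}\frac1{nT}\Big|\sum_k\mathbf e(nx_k)\Big| .$$

**(T3) Remez inequality.** For a nonzero polynomial $P$ of degree at most $p$ on an interval $I$, the set $\{|P|\le\epsilon\sup_I|P|\}$ has length at most $4|I|\epsilon^{1/p}$.

**(T4) Sign patterns.** Let $F(\theta,z)$ be analytic near a compact box. For any $n\ge2$ points $z_k$, the vector $(1\{F(\theta,z_k)\ge0\})_{k\le n}$ takes at most $n^C$ values as $\theta$ varies in the box, where $C$ does not depend on the points. This is the Vapnik–Chervonenkis property of families definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries, 1986; 1998, Chapter 5).

**(T5) Ehrhard's (1983) inequality.** For a standard normal vector $\xi$, nonempty closed convex sets $A,B$ and $t\in(0,1)$,
$$\Phi^{-1}P\{\xi\in tA+(1-t)B\}\ge t\,\Phi^{-1}P(\xi\in A)+(1-t)\,\Phi^{-1}P(\xi\in B).$$

The last lemma is a variant of the anti-concentration inequalities of Belloni et al. (2024). We prove the form used above.

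**Lemma 7.** *Let $G$ be a centered Gaussian vector indexed by the disjoint union of nonempty finite sets $A$ and $B$. Suppose that $\operatorname{Var}(G_u-G_{u'})\ge d^2>0$ for $u\in A$ and $u'\in B$. For all deterministic $f$ and all $\epsilon>0$,*
$$P\Big\{\big|\max_A(G+f)-\max_B(G+f)\big|<\epsilon\Big\}\le\frac{2\epsilon}{d^2}\,E\max G .$$

*Proof.* For $k>0$, let $\omega^y$ be the probability vector proportional to $\exp[k\{G_u+f_u+y1_A(u)\}]$. Gaussian integration by parts gives
$$E\max G\ge E\sum_u\omega_u^yG_u=\frac k2E\sum_{u,u'}\omega_u^y\omega_{u'}^y\operatorname{Var}(G_u-G_{u'})\ge kd^2E\{\omega^y(A)\omega^y(B)\}.$$
Now $\partial_y\omega^y(A)=k\,\omega^y(A)\omega^y(B)$. Integrating over $[-\epsilon,\epsilon]$ bounds $E\{\omega^\epsilon(A)-\omega^{-\epsilon}(A)\}$ by $2\epsilon E\max G/d^2$. On the event in the statement, this nonnegative difference tends to one as $k\to\infty$. Fatou's lemma concludes. □
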